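# A SHORT PROOF THAT THE MATRIX ABSOLUTE VALUE IS STRONGLY SEMISMOOTH

Claude

*Autonomous unpublished manuscript*

Sun and Sun proved that the absolute value of a real symmetric matrix is a strongly semismooth function of the matrix. This paper gives a short proof that needs no perturbation theory for eigenvalues, eigenvectors, or spectral projectors. One elementary inequality yields both the quadratic estimate and the directional differentiability that the definition requires. The inequality holds for perturbations of every size, and its constant depends only on the smallest modulus of a nonzero eigenvalue at the base point.

*MSC subject classification.* Primary: 49J52, 90C22; secondary: 15A16, 65K05.
*Key words.* Matrix absolute value, semidefinite projection, strong semismoothness.

**1. Introduction.** The local quadratic convergence of nonsmooth Newton methods rests on strong semismoothness (Mifflin 1977, Qi and Sun 1993). In semidefinite optimization the function for which this property is needed is the projection onto the positive semidefinite cone or, equivalently, the absolute value $|X|=\sqrt{X^2}$. Sun and Sun (2002, Theorem 4.13) established the property at every real symmetric matrix. Their proof uses Weyl's theorem, estimates the eigenvectors of the perturbed matrix cluster by cluster, and examines the entries of a remainder in eight cases. The directional derivative is obtained separately, from an expansion of the square root due to Tseng (1998).

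Later proofs cover larger classes of functions. Chen, Qi, and Tseng (2003) treat matrix functions generated by semismooth scalar functions, with the help of a perturbation lemma for eigenvector matrices. Another route splits off a smooth part, built from the spectral projectors of eigenvalue clusters, and estimates what is left; see Shapiro (2023), Sun and Sun (2008) for Euclidean Jordan algebras, and Ding et al. (2020) for spectral operators. All of these arguments follow the motion of invariant subspaces under perturbation. Semialgebraic geometry avoids this, but it gives only an unspecified positive order of semismoothness (Bolte, Daniilidis, and Lewis 2009). That order can be arbitrarily small for projections onto affine slices of semidefinite cones (Chen, Ma, and Sun 2025).

In the proof below, the eigenbases of the two matrices are arbitrary and are never matched with each other. We start from the same expression for the remainder as Sun and Sun (2002, Equation (49)), and we distinguish only whether its denominator is large or small. If it is large, we complete a square. If it is small, we bound the sum term by term. The resulting inequality shows that difference quotients are Lipschitz in the step length, so the directional derivative exists without having to be computed. Apart from calculus, the proof of the main theorem uses only the spectral theorem and the Cauchy–Schwarz inequality.

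In §2 we recall the definitions and prove two known elementary lemmas. The main inequality, the theorem, and its corollaries are in §3. The best constant, which is not needed for the theorem, is found in §4.

We use the following notation.

- $\mathcal S^n$ denotes the real symmetric $n\times n$ matrices, and $\mathcal S(n_1,\dots,n_m)$ the block-diagonal ones with the indicated block sizes.
- $\|\cdot\|$ is the Frobenius norm for matrices and the Euclidean norm for vectors.
- $F:\mathcal S^n\to\mathcal S^n$ always denotes the function $F(X):=|X|$. It keeps the eigenvectors of $X$ and replaces the eigenvalues by their moduli.
- $\Phi'_Y$ is the Fréchet derivative of a function $\Phi$ at $Y$, and $\Phi'(X;H)$ is its one-sided derivative at $X$ along $H$.

**2. Differential properties of the absolute-value function.**

DEFINITION 2.1. Let $\Phi$ be a locally Lipschitz map between Euclidean spaces. Its generalized derivative $\partial\Phi_Y$ (Clarke 1983) is the convex hull of all limits of $\Phi'_Z$ as $Z\to Y$ through points of differentiability. The map is *strongly semismooth* at $X$ if $\Phi'(X;H)$ exists for every $H$ and
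$$\Phi(X+H)-\Phi(X)-V(H)=O(\|H\|^2)\qquad (H\to0)$$
uniformly over $V\in\partial\Phi_{X+H}$.

Given $X,Y\in\mathcal S^n$, put $H:=Y-X$ and choose any orthonormal eigenbases,
$$Xx_k=\sigma_kx_k,\qquad Yy_i=\lambda_iy_i\qquad (k,i=1,\dots,n).$$
The numbers $P_{ki}:=x_k^Ty_i$ form an orthogonal matrix, and
$$x_k^THy_i=(\lambda_i-\sigma_k)P_{ki}.\tag{1}$$

The first lemma is a special case of an inequality of Araki and Yamagami (1981). Its proof by means of two eigenbases is standard.

LEMMA 2.2. *For all $X,Y\in\mathcal S^n$, we have $\|F(Y)-F(X)\|\le\|Y-X\|$.*

PROOF. The number $x_k^T(F(Y)-F(X))y_i=(|\lambda_i|-|\sigma_k|)P_{ki}$ is no larger in modulus than (1). Square and sum over $k$ and $i$. □

The second lemma is also known (Sun and Sun 2002, Theorems 4.6 and 4.8). Its formula is an instance of the Daleckii–Krein formula (see Bhatia 1997).

LEMMA 2.3. *$F$ is differentiable at $Y$ if and only if $Y$ is nonsingular. In that case, for all $Z\in\mathcal S^n$,*
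$$y_i^TF'_Y(Z)y_j=\omega_{ij}\,y_i^TZy_j,\qquad \omega_{ij}:=\frac{\lambda_i+\lambda_j}{|\lambda_i|+|\lambda_j|}.\tag{2}$$

PROOF. If $Yy=0$ for a unit vector $y$, then $F(Y+\tau yy^T)=F(Y)+|\tau|yy^T$, which is not differentiable at $\tau=0$.

Let $Y$ be nonsingular and put $\Delta:=F(Y+Z)-F(Y)$. Expanding $(|Y|+\Delta)^2=(Y+Z)^2$ and using Lemma 2.2, we get
$$|Y|\Delta+\Delta|Y|=YZ+ZY+O(\|Z\|^2).$$
Multiply by $y_i^T$ and $y_j$, and divide by $|\lambda_i|+|\lambda_j|>0$. □

**3. Strong semismoothness.** Fix $X\in\mathcal S^n$ and a number $\delta>0$ such that
$$\text{every nonzero eigenvalue }\sigma_k\text{ of }X\text{ satisfies }|\sigma_k|\ge\delta.\tag{3}$$
Such a number always exists, and if $X=0$ any $\delta>0$ will do. The following lemma is the core of the proof.

LEMMA 3.1. *If $Y=X+H\in\mathcal S^n$ is nonsingular, then*
$$\|F(Y)-F(X)-F'_Y(H)\|\le\frac8\delta\|H\|^2.$$

PROOF. Let $T:=F(Y)-F(X)-F'_Y(H)$ and $T_{ij}:=y_i^TTy_j$. Formula (2) gives $F'_Y(Y)=F(Y)$. Hence $T=F'_Y(X)-F(X)$, that is,
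$$T_{ij}=\sum_k(\omega_{ij}\sigma_k-|\sigma_k|)P_{ki}P_{kj}.\tag{4}$$
We claim that
$$|T_{ij}|\le\frac8\delta\sum_k|\lambda_i-\sigma_k|\,|\lambda_j-\sigma_k|\,|P_{ki}P_{kj}|.\tag{5}$$
Fix $i,j$ and put $s:=|\lambda_i|+|\lambda_j|$.

*Case 1: $s\ge\delta/2$.* Expanding the products verifies that
$$s(\omega_{ij}\sigma_k-|\sigma_k|)=(|\lambda_i|-|\sigma_k|)(|\lambda_j|-|\sigma_k|)-(\lambda_i-\sigma_k)(\lambda_j-\sigma_k)+\gamma,\tag{6}$$
where $\gamma:=\lambda_i\lambda_j-|\lambda_i\lambda_j|$. The term $\gamma$ contributes nothing to (4), because $\gamma=0$ if $i=j$ and $\sum_kP_{ki}P_{kj}=0$ if $i\ne j$. Each of the two products has modulus at most $|\lambda_i-\sigma_k||\lambda_j-\sigma_k|$. Thus (5) holds, even with the constant $2/s\le4/\delta$.

*Case 2: $s<\delta/2$.* The terms of (4) with $\sigma_k=0$ vanish. In the others $|\sigma_k|\ge\delta$, so $|\lambda_i-\sigma_k|$ and $|\lambda_j-\sigma_k|$ are both at least $|\sigma_k|/2$. Since $|\omega_{ij}|\le1$,
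$$\bigl|\omega_{ij}\sigma_k-|\sigma_k|\bigr|\le2|\sigma_k|\le\frac2\delta\sigma_k^2\le\frac8\delta|\lambda_i-\sigma_k|\,|\lambda_j-\sigma_k|,$$
and (5) holds again.

By (1) and the Cauchy–Schwarz inequality, (5) implies $|T_{ij}|\le(8/\delta)\|Hy_i\|\,\|Hy_j\|$. Square, sum over $i$ and $j$, and use $\sum_i\|Hy_i\|^2=\|H\|^2$. □

THEOREM 3.2. *The function $F(X)=|X|$ is strongly semismooth at every $X\in\mathcal S^n$. More precisely, if $\delta>0$ satisfies (3), then for all $H\in\mathcal S^n$ and all $V\in\partial F_{X+H}$, the derivative $F'(X;H)$ exists and*
$$\|F(X+H)-F(X)-V(H)\|\le\frac8\delta\|H\|^2.\tag{7}$$

PROOF. By Lemma 2.2, $F$ is Lipschitz. Suppose that $V=\lim F'_{Y_\nu}$, where the $Y_\nu$ are points of differentiability that tend to $X+H$. They are nonsingular by Lemma 2.3, so we may apply Lemma 3.1 to each $Y_\nu$ and let $\nu\to\infty$. This gives (7) for such $V$. The left side of (7) is convex in $V$, so the inequality holds on all of $\partial F_{X+H}$.

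For the directional derivative, put $Q(\tau):=[F(X+\tau H)-F(X)]/\tau$ for $\tau>0$. Assume first that $H$ is nonsingular. Then $\det(X+\tau H)$ is a nonzero polynomial in $\tau$. Away from its finitely many roots, Lemma 3.1 gives
$$\|Q'(\tau)\|=\frac{\|F'_{X+\tau H}(\tau H)-F(X+\tau H)+F(X)\|}{\tau^2}\le\frac8\delta\|H\|^2.$$
As $Q$ is continuous on $(0,\infty)$, it follows that
$$\|Q(\tau)-Q(\rho)\|\le\frac8\delta\|H\|^2|\tau-\rho|\qquad(\tau,\rho>0).\tag{8}$$
For fixed $\tau$ and $\rho$, both sides are continuous in $H$. Nonsingular matrices are dense, so (8) holds for every $H\in\mathcal S^n$. By Cauchy's criterion, $Q(\tau)$ converges as $\tau\downarrow0$. □

The other functions considered by Sun and Sun (2002, Corollaries 4.14–4.16) are now easily handled. Let $[\,\cdot\,]_+$ denote the metric projection of $\mathcal S(n_1,\dots,n_m)$ onto its cone of positive semidefinite matrices.

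COROLLARY 3.3. *On $\mathcal S(n_1,\dots,n_m)$, the absolute value and the projection $[\,\cdot\,]_+$ are strongly semismooth at every point.*

PROOF. The restriction of $F$ to this subspace inherits Lipschitz continuity and directional differentiability. At a nonsingular $Y$, its derivative is the restriction of $F'_Y$. At a singular $Y$ it is not differentiable, because the null vector $y$ in the proof of Lemma 2.3 can be chosen with support in one block. The first paragraph of the proof of Theorem 3.2 therefore gives (7) for the restriction.

For the projection, use the standard identity $[X]_+=(X+|X|)/2$ (see Tseng 1998). It shows that the remainders of $[\,\cdot\,]_+$ are one half of those of the absolute value. □

The last corollary uses the usual calculus rules for locally Lipschitz maps (Fischer 1997; Facchinei and Pang 2003, §7.4). A linear combination of maps that are strongly semismooth at $X$ is strongly semismooth at $X$. So is $\Phi\circ\Psi$, provided that $\Psi$ is strongly semismooth at $X$ and $\Phi$ is strongly semismooth at $\Psi(X)$.

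COROLLARY 3.4. *Let $G_1$ and $G_2$ be locally Lipschitz maps of $\mathcal S(n_1,\dots,n_m)$ into itself that are strongly semismooth at $X$. Then the projective residual $G_1-[G_1-G_2]_+$ is strongly semismooth at $X$.*

PROOF. Apply these rules and Corollary 3.3. □

**4. The best constant.** The constant 8 was chosen to keep Case 2 to one line. Taking signs into account improves it.

PROPOSITION 4.1. *Lemma 3.1 and inequality (7) hold with 2 in place of 8. For every $n$, no smaller constant works for all $X$, $H$, and $\delta$ satisfying (3).*

PROOF. It suffices to prove (5) with $2/\delta$. Case 1 already does so when $s\ge\delta$. For $s<\delta$ we show that
$$\bigl|\omega_{ij}\sigma-|\sigma|\bigr|\le\frac2\delta|\sigma-\lambda_i|\,|\sigma-\lambda_j|\qquad\text{whenever }|\sigma|\ge\delta.\tag{9}$$
By changing all signs and exchanging $i$ and $j$ as necessary, we may assume that $\sigma\ge\delta$ and $\lambda_i\ge\lambda_j$. If $\lambda_j>0$, then $\omega_{ij}=1$ and the left side is zero. If $\lambda_j<0$, put $\alpha:=\max(\lambda_i,0)$, so that $\omega_{ij}=2\alpha/s-1$. Since $\sigma>s$,
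$$0\le\sigma-\omega_{ij}\sigma=2\Bigl(\sigma-\frac{\sigma}{s}\alpha\Bigr)\le2(\sigma-\alpha)\le2(\sigma-\lambda_i).$$
Together with $\sigma-\lambda_j\ge\delta$, this proves (9).

For sharpness, take $X=\delta I$ and $Y=\operatorname{diag}(-\varepsilon,\delta,\dots,\delta)$ with $\varepsilon>0$. Then $\|T\|=2\delta$ and $\|H\|=\delta+\varepsilon$. Hence $\delta\|T\|/\|H\|^2\to2$ as $\varepsilon\downarrow0$. □

**5. Final remarks.** Identity (6) is the scalar form of
$$|Y|T+T|Y|=(|Y|-|X|)^2-(Y-X)^2,$$
which is Equation (39) of Sun and Sun (2002) with the squares completed. Written this way, its right side is visibly of second order. Only the entries for which both $\lambda_i$ and $\lambda_j$ are small need a further argument, and there the factor $\sigma_k$ in (4) removes the kernel of $X$ from the sum. A related cancellation underlies the first-order error bounds of Goulart, Nakatsukasa, and Rontsis (2020) for approximate semidefinite projections. Deducing directional differentiability from a mean value argument along rays is also a familiar idea (compare Qi and Sun 1993).

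We have treated only the absolute value and the functions built from it, whereas the later works cited in §1 apply to wider classes. We have also not derived the closed form of $F'(X;H)$ given by Sun and Sun (2002, Theorem 4.7), since strong semismoothness requires only its existence.
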